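# The Spectral Price of Certifying LoRA: Graded Gaussian Priors, a Schatten-2/3 Law, and Optimality over All Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC-Bayes certificate for a low-rank adapter can be improved by changing the prior, the stochastic predictor, or the way its complexity is counted. We determine how far these changes can go, separately for every adapter spectrum. The setting is linearized fine-tuning with unit margin and gradient features of operator norm at most one and squared Frobenius norm at most $T$. Once $T$ exceeds a polynomial in the adapter's rank and nuclear norm, the least KL divergence that any data-independent prior can guarantee for singular values $\sigma_1\ge\sigma_2\ge\cdots$ is, up to constants,

$$
\sqrt T\,\Big[\sum_i\sigma_i+\Big(\sum_{\sigma_i\ge1}\sigma_i^{2/3}\Big)^{3/2}+\Big(\sum_{\sigma_i<1}i^{-1/4}\sigma_i\Big)^2\Big].
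$$

Above the margin, the cost is the Schatten-2/3 quasi-norm of the adapter. It is attained by Gaussian LoRA factors whose widths vary across the rank coordinates. The lower bound covers arbitrary distributions on arbitrary classifiers. Its proof uses the orthogonal gauge symmetry of the factors to reduce a general posterior to a noisy linear measurement of an $r\times r$ matrix. The result also determines the length of the shortest classical description of a mixed quantum state with given eigenvalues.

## 1 Introduction

A PAC-Bayes certificate for a fine-tuned model becomes informative once the sample size exceeds the KL divergence between some accurate stochastic predictor and the prior. We call the smallest divergence that a prior can guarantee the *certification cost*. We ask which property of a trained adapter determines this cost, whether Gaussian distributions on LoRA factors attain it, and whether better accounting could reduce it further.

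These questions arise from the work of Mondal and Shihab (2026) on Gaussian posteriors around LoRA adapters (Hu et al., 2022; Yang et al., 2024). They optimize the KL exactly over the scale of an isotropic prior and over the $GL(r)$ symmetry of the factors. Those are optima within particular Gaussian families. Mixture priors, function-space divergences and compression codes remain possible improvements, and ruling them out requires a lower bound that makes no reference to a parameterization.

We give matching bounds for linearized fine-tuning. There are three contributions.

- **A cost formula for every spectrum.** The certification cost is $\sqrt T$ times an explicit function of the singular values (Section 3). At fixed nuclear norm, its worst case grows as the square root of the rank and then saturates.
- **An optimal Gaussian construction.** Balanced factors with prior variances proportional to $\sigma_i^{1/3}$ attain the cost, provided that directions below the margin are randomly combined (Section 4).
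- **A lower bound for all priors and posteriors.** On a suitable family of tasks, any posterior with KL of order $\sqrt T$ is no more informative than a linear measurement with a trace budget (Section 5). The same bound applies to description lengths (Section 6).

## 2 The linearized adapter and its certification cost

To first order, an update $W\in\mathbb R^{n\times n}$ changes a model's score by $\langle J,W\rangle$, where $J$ is the gradient of the score with respect to the adapted matrix (Malladi et al., 2023; Jang et al., 2024). We identify an input with its feature $J$. A feature is *admissible* if

$$
\|J\|_{\rm op}\le1,\qquad \|J\|_F^2\le T,
$$

where $T\le n$ is an integer. A gradient is a sum of one outer product per token, and $T$ measures the effective number of independent directions in that sum.

Fix a spectrum $\sigma_1\ge\cdots\ge\sigma_r>0$. Write $\Sigma=\operatorname{diag}(\sigma)$ and $s=\sum_i\sigma_i$. A *task with spectrum $\sigma$* consists of a matrix $W$ with these nonzero singular values and a distribution $\mathcal D$ on admissible features and labels $y\in\{\pm1\}$, such that $y\langle J,W\rangle\ge1$ almost surely. Singular values are thus measured in units of the margin.

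Priors $P$ and posteriors $Q$ are distributions on any measurable family of classifiers $h:J\mapsto\pm1$. Let $R_{\mathcal D}(Q)$ and $\widehat R_S(Q)$ be the population and empirical errors of $h\sim Q$. For $N\ge8$ independent examples, the PAC-Bayes-kl inequality (Maurer, 2004) states that with probability at least $1-\delta$, simultaneously for all $Q$,

$$
\operatorname{kl}\big(\widehat R_S(Q)\,\|\,R_{\mathcal D}(Q)\big)\le\frac{\operatorname{KL}(Q\|P)+\log(2\sqrt N/\delta)}{N}.\tag{1}
$$

The certificate is the largest risk consistent with (1). For a target $\tau\in(0,1/2)$, the certification cost is

$$
K_\tau(\sigma,T)=\inf_P\ \sup_{(W,\mathcal D)}\ \inf\{\operatorname{KL}(Q\|P):R_{\mathcal D}(Q)\le\tau\},
$$

where the supremum runs over tasks with spectrum $\sigma$. The prior may depend on the spectrum, and the posterior may depend on the whole task.

Balancing, averaging over symmetries, passing to function space and compressing each produce another pair $(P,Q)$. A lower bound on $K_\tau$ therefore applies to all of them. Throughout, $c$ and $C$ are positive universal constants, and $c_\tau,C_\tau$ depend only on $\tau$.

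## 3 What does it cost to certify a given adapter?

Define

$$
\kappa(\sigma)=\sum_i\sigma_i+\Big(\sum_{\sigma_i\ge1}\sigma_i^{2/3}\Big)^{3/2}+\Big(\sum_{\sigma_i<1}i^{-1/4}\sigma_i\Big)^2.\tag{2}
$$

**Theorem 1 (Spectral law).** *There is a universal $C_0$ such that, for every $\tau\in(0,1/2)$, every spectrum with $s\ge100$, and all $n\ge T\ge(C_\tau rs)^{C_0}$,*

$$
c_\tau\sqrt T\,\kappa(\sigma)\le K_\tau(\sigma,T)\le C_\tau\sqrt T\,\kappa(\sigma).
$$

*The upper bound is attained by a Gaussian prior and Gaussian posteriors on LoRA factors.*

The upper bound follows from Theorem 4, and Appendices B–D prove the lower bound. The constants do not depend on the rank or the spectrum. If every $\sigma_i\ge1$, the cost has order

$$
\sqrt T\,\|W\|_{S_{2/3}}=\sqrt T\Big(\sum_i\sigma_i^{2/3}\Big)^{3/2}.
$$

**Corollary 2 (Sample-size threshold).** *Under these assumptions, every prior has a task on which, with probability at least $1-\delta$, no posterior obtains a certificate at most $\tau$ unless $N\ge c_\tau\sqrt T\kappa(\sigma)$. Conversely, $N\ge C_\tau(\sqrt T\kappa(\sigma)+\log(1/\delta))$ suffices on every task.*

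*Proof.* On the event (1), a certificate at most $\tau$ implies $R_{\mathcal D}(Q)\le\tau$ and $\operatorname{KL}(Q\|P)\le N\operatorname{kl}(0\|\tau)\le N\log2$. For the converse, Theorem 4 supplies a posterior with error at most $\tau/2$ on each example. ∎

### 3.1 The price of rank

**Corollary 3 (Square-root law).** *For $s\ge1$, the maximum of $\kappa$ over spectra of rank at most $r$ and nuclear norm at most $s$ has order $s\sqrt{\min\{r,s\}}$.*

*Proof.* Put $u=\min\{r,s\}$. At most $u$ singular values are at least one, so Hölder's inequality bounds the second term of (2) by $s\sqrt u$. The values below one have total mass at most $u$, so the third term is at most $(\sum_{i\le\lceil u\rceil}i^{-1/4})^2\le Cu^{3/2}$. A flat spectrum of rank $\lfloor u\rfloor$ attains the stated order. ∎

Table 1 compares the optimum with two familiar constructions. Isotropic Gaussian noise on the merged matrix preserves the margin at a KL of order $T\sum_i\sigma_i^2$ (Langford and Shawe-Taylor, 2002). Balanced factors with one common width give order $s\sqrt{rT}$, by (3) below. Theorem 1 shows that the second construction cannot be improved by more than a constant on flat spectra above the margin. On other spectra, the optimum is smaller by a factor of up to order $\sqrt r$.

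*Table 1: KL up to constants, for large $r$ and $T$. The two middle columns are guarantees of particular constructions. The last column is optimal over all priors and posteriors.*

| Spectrum, $1\le i\le r$ | Merged Gaussian | Balanced, one width | Optimum |
|---|---|---|---|
| $\sigma_i=1$ | $T\,r$ | $\sqrt T\,r^{3/2}$ | $\sqrt T\,r^{3/2}$ |
| $\sigma_i=(r/i)^2$ | $T\,r^4$ | $\sqrt T\,r^{5/2}$ | $\sqrt T\,r^2$ |
| $\sigma_i=r^{-1/2}$ | $T$ | $\sqrt T\,r$ | $\sqrt T\,r^{1/2}$ |

## 4 Attaining the cost with a graded Gaussian prior

Write $W=\sum_i\sigma_iu_iv_i^\top$. Center column $i$ of $B$ at $\sqrt{\sigma_i}u_i$ and row $i$ of $A$ at $\sqrt{\sigma_i}v_i^\top$. Give both the width $p_i$, and use a zero-mean prior with the same widths. Then

$$
\operatorname{KL}=\sum_i\frac{\sigma_i}{p_i^2},\qquad
\operatorname{Var}\langle J,BA\rangle\le2\sum_i\sigma_ip_i^2+T\sum_ip_i^4.\tag{3}
$$

The last term comes from the product of the two noises and dominates for large $T$. Minimizing the KL while holding it fixed gives $p_i^2\propto\sigma_i^{1/3}$, which produces the exponent $2/3$.

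Every rank coordinate adds product noise. Small singular directions are therefore cheaper when they share a few coordinates through random linear combinations.

**Theorem 4 (Graded Gaussian LoRA).** *Let $s\ge1$, $T\ge1$ and $\varepsilon\in(0,1]$. There is a zero-mean Gaussian prior $P$ on factors $(B,A)$, depending only on $(\sigma,n,T,\varepsilon)$, with the following property. For every $W$ with spectrum $\sigma$, a Gaussian posterior $Q$ satisfies*

$$
\operatorname{KL}(Q\|P)\le C\varepsilon^{-2}\big(\sqrt T\kappa(\sigma)+s^2\big),\qquad
\mathbb E_Q\langle J,BA-W\rangle^2\le5\varepsilon^2
$$

*for every admissible $J$.*

Appendix A gives the construction and proof. By Chebyshev's inequality, the stochastic error exceeds the fraction of margin violations of $W$ by at most $5\varepsilon^2$. This remains true when a frozen score is added to both predictors. For $T\ge s^2$, the term $s^2$ is absorbed, which gives the upper bound in Theorem 1.

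The spectrum need not be known before training. Rounding each variance down to the form $2^j/\sqrt T$ at most doubles the KL bound and cannot increase the score variance. A mixture over these countably many configurations adds a penalty that stays bounded as $T$ grows.

## 5 Why no other prior or posterior does better

The hard features reveal the adapter's rows only through products that are invariant under local changes of gauge.

### 5.1 Features with a hidden gauge

Let $U\in\{\pm1\}^{T\times r}$, and let $\widehat U$ be a polar factor of $U$ with orthonormal columns. The adapter is $W_U=\widehat U\Sigma\widehat U^\top$, padded with zeros to size $n$.

Fix a block size $b\ge2r$. For $x\in\{\pm1\}^{b\times r}$, draw a standard Gaussian $b\times b$ matrix $\widetilde x$ conditioned on its first $r$ columns having signs $x$. Let $\widetilde x=o(x)R$ be its Gram–Schmidt factorization. If $x$ is uniform, then $o(x)$ is Haar distributed on $O(b)$ and independent of $R$.

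A *contraction* is an $r\times r$ matrix $Z$ with $\|Z\|_{\rm op}\le1$. Extend it to the orthogonal matrix

$$
z=\begin{pmatrix}Z&(I-ZZ^\top)^{1/2}\\(I-Z^\top Z)^{1/2}&-Z^\top\end{pmatrix}\oplus I_{b-2r}.
$$

The *link* of two blocks $x,x'$ is $o(x)\,z\,o(x')^\top$ with probability $1/2$, and an independent Haar matrix otherwise.

To generate $J$ from $(U,Z)$, choose $m=\lfloor T/(4b)\rfloor$ pairs of $b$-tuples of row indices uniformly at random, with all indices distinct. For each pair, independently draw the link of the corresponding blocks of $U$. Place it in the rows given by the first tuple and the columns given by the second. All other entries are zero. Thus $\|J\|_{\rm op}=1$ and $\|J\|_F^2\le T/4$.

The score $\langle J,W_U\rangle$ concentrates near $\operatorname{tr}(\Sigma Z)/(4\pi)$. If $U$ is uniform, however, $J$ is independent of $Z$. The next result bounds what partial knowledge of $U$ can reveal.

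**Proposition 5 (Reduction to a linear measurement).** *Let $\alpha>0$, $\eta\in(0,1)$, $b\ge Cr^4(1+\alpha^2)/\eta^2$ and $T\ge(b+1/\alpha)^C$. Suppose that $U$ has density at most $e^{\alpha\sqrt T}$ with respect to the uniform law. There are a random matrix $\Omega\succeq0$ with $\operatorname{tr}\Omega\le4\alpha$, and random laws $\Pi_Z$ indexed by contractions, such that:*

1. *For each $Z$, the law of $J$ is within total variation $\eta$ of $\mathbb E\,\Pi_Z$.*
2. *Almost surely, for all $Z,Z'$,*

$$
\operatorname{TV}(\Pi_Z,\Pi_{Z'})\le\eta+C\|\Omega^{1/2}(Z-Z')\Omega^{1/2}\|_F.
$$

Appendices B and C give the proof. The parameter $\alpha$ may be large, in which case $J$ can reveal a great deal about $Z$. The proposition describes the form of that information. This is necessary here, because in general a posterior can detect the hidden matrix at a much smaller KL than it needs to estimate $\operatorname{tr}(\Sigma Z)$.

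### 5.2 Masking the well-measured directions

It remains to encode the label in $Z$ so that no $\Omega$ of small trace recovers it. Choose weights $\rho_i\in\{0\}\cup\{2^{-j}:j\ge0\}$. Put $I_j=\{i:\rho_i=2^{-j}\}$ and $D=\operatorname{diag}(\rho)$. The signal will be a multiple of $yD$, with Gaussian noise of scale $4^{-j}$ added on each block $I_j\times I_j$.

**Lemma 6 (Signal splitting).** *For every $\Omega\succeq0$, we can write $D=D_{\rm hi}+D_{\rm lo}$, where $D_{\rm hi}$ is block diagonal with blocks $H_j$ on $I_j\times I_j$, and*

$$
\sum_j16^j\|H_j\|_F^2\le\operatorname{tr}\Omega,\qquad
\|\Omega^{1/2}D_{\rm lo}\Omega^{1/2}\|_F^2\le3\operatorname{tr}\Omega.
$$

The noise masks the first part, and the measurement is too weak to detect the second. Appendix D proves the lemma and deduces a cost of order $\sqrt T(\sum_i\sigma_i\rho_i)^2$ whenever

$$
\rho_i\le i^{-1/4},\qquad\sum_i\sigma_i^2\rho_i^4\le1.\tag{4}
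$$

The first constraint keeps the noise bounded in operator norm. The second keeps it from destroying the margin. They account for the last two terms of (2).

## 6 A matched description-length bound

A code of $L$ bits with shared randomness defines a prior and a posterior with KL at most $L\log2$. Conversely, parties sharing samples from $P$ can communicate a sample from $Q$ with $O(\operatorname{KL}(Q\|P)+1)$ expected bits (Harsha et al., 2010; Li and El Gamal, 2018). Theorem 1 therefore also determines the best length of such a code for an adapter.

This extends a result of Gosset and Smolin (2019) from pure to mixed states. A sender knows an $n$-dimensional density matrix $\varrho$ and sends one classical message, using shared randomness. Given any observable $O$ with $\|O\|_{\rm op}\le1$, the receiver must estimate $\operatorname{tr}(\varrho O)$ with error less than $\epsilon$, with probability at least $3/4$.

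**Corollary 7 (Classical descriptions of mixed states).** *Let $\epsilon\le1/100$ and $n\ge(Cr/\epsilon)^C$. For states with nonzero eigenvalues $\lambda_1\ge\cdots\ge\lambda_r$, the optimal message length is $\Theta(\sqrt n\,\kappa(\lambda/\epsilon))$. Its maximum over spectra of rank at most $r$ is*

$$
\Theta\Big(\epsilon^{-1}\sqrt{n\min\{r,1/\epsilon\}}\Big).
$$

*Proof.* Take $\sigma=\lambda/\epsilon$ and $T=n$. The hard adapters are positive semidefinite, so $\varrho=\epsilon W_U$ is a state. An estimate for $O=(J+J^\top)/2$ determines the label, which gives the lower bound.

For the upper bound, represent complex matrices by real matrices of twice the size. This repeats each singular value and increases $\kappa$ by at most a constant factor. Send a sample from the posterior of Theorem 4 with a small constant $\varepsilon$, and truncate the message using Markov's inequality. ∎

## 7 Related work

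Mondal and Shihab (2026) separate changes of prior, predictor and accounting, and solve the balancing problem for a centered isotropic prior. For equal widths, balancing the means gives the variational formula for the nuclear norm (Srebro et al., 2004). Compression supplies numerical certificates for adapters (Lamb et al., 2026). Arunan (2026) studies the minimax estimation error of low-rank adaptation, which is a different quantity from the KL needed for a certificate.

Lower bounds over all PAC-Bayes priors were proved for thresholds by Livni and Moran (2020). Feldman and Xiao (2015) relate a closely connected representation complexity to one-way communication. The factor $\sqrt T$ in Theorem 1 already appears in the protocol of Raz (1999) and the hidden-matching lower bound of Gavinsky et al. (2007). Our features are a matrix version of hidden matching.

The closest quantitative results concern rank one. Gosset and Smolin (2019) describe pure states with $\widetilde O(\sqrt T/\epsilon+\epsilon^{-2})$ bits. Grier et al. (2024) prove a lower bound of order $\sqrt T/\epsilon$ when $T\le\epsilon n$. Our contribution is the dependence on the entire spectrum, including $T=n$. Pelecanos et al. (2025) and Svetlichnyy (2026) determine how many *copies* of an unknown mixed state a classical shadow requires. Our sender knows the state, and we count bits.

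The combinations in Appendix A are Gaussian versions of the trace estimator of Hutchinson (1989). Treating large and small singular values separately follows Meyer et al. (2021). Revealing random coordinates to remove correlations is the pinning method of Montanari (2008) and Raghavendra and Tan (2012).

## 8 Limitations

The results concern linearized scores with a margin. They are specific to each spectrum, but take the worst case over singular vectors and data distributions. The upper bound holds for every $T$. The lower bound needs $T$ to exceed an unoptimized polynomial in $r$ and $s$, well beyond practical widths, and we do not determine the cost below that threshold.

Priors trained on an independent split of the same task are outside the lower bound. This exclusion is necessary: uniform convergence learns these tasks to constant error from $O(s^2\log n)$ examples (Kakade et al., 2012). We report no experiments and have not optimized constants.

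## 9 Discussion and Conclusion

For wide linearized models, the certification cost of an adapter is determined up to constants by formula (2). Gaussian factor distributions attain it, so richer posterior families and better accounting can gain at most a constant on the hardest tasks of each spectrum. The larger gains come from the design of the Gaussian: its widths should follow the singular values, and directions below the margin should share rank coordinates. Whether this design improves numerical certificates for trained nonlinear models remains to be measured.

## Reproducibility statement

The appendices contain all remaining proofs. No result depends on numerical computation.

## A Proof of the Gaussian upper bound

### A.1 Allocating rank coordinates

We partition the singular directions into groups. Group $g$ receives $m_g$ rank coordinates. Write $s_g$ and $f_g$ for the $\ell_1$ and $\ell_2$ norms of its singular values.

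Let $r_1=\#\{i:\sigma_i\ge1\}$. Each $i\le r_1$ forms a *head group* with $m_g=1$. Divide the other indices into the nonempty bands $\{i>r_1:2^j\le i<2^{j+1}\}$, with norms $s_j,f_j$. Set

$$
c_j=\sqrt{s_jf_j},\qquad\Gamma=\sum_jc_j,\qquad k_j=f_j^2\Gamma/c_j.
$$

Then $\sum_jf_j^2/k_j\le1$ and $\sum_js_j^{2/3}k_j^{1/3}=\Gamma^{4/3}$.

A band with $k_j\ge1$ forms a *tail group* with $\lceil k_j/\varepsilon^2\rceil$ coordinates. The remaining bands, if any, are merged into one tail group with $\lceil\varepsilon^{-2}\rceil$ coordinates. Hence

$$
\sum_{g\text{ tail}}\frac{f_g^2}{m_g}\le\varepsilon^2,\qquad
\Lambda:=\sum_gs_g^{2/3}m_g^{1/3}\le\sum_{i\le r_1}\sigma_i^{2/3}+\Big(\frac2{\varepsilon^2}\Big)^{1/3}\big(\Gamma^{4/3}+s^{2/3}\big).\tag{5}
$$

Each $c_j$ is at most $2^{3j/4}$ times the largest singular value in band $j$. Bands with $j=0$ or $2^j\le2r_1$ therefore contribute at most $C(r_1+1)^{3/4}$ to $\Gamma$. For every other band, the preceding band is complete, and monotonicity gives

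$$
c_j\le2\sum_{2^{j-1}\le i<2^j}i^{-1/4}\sigma_i.
$$

Since $r_1\le\sum_{i\le r_1}\sigma_i^{2/3}$ and $s\ge1$, we obtain $\Gamma^2\le C\kappa(\sigma)$. Thus $\Lambda^{3/2}\le C\kappa(\sigma)/\varepsilon$.

### A.2 The prior and posterior

Set

$$
p_g^2=\min\Big\{\frac{\varepsilon(s_g/m_g)^{1/3}}{\sqrt{T\Lambda}},\ \frac{\varepsilon^2}s\Big\}.
$$

Under $P$, the columns of $B$ and rows of $A$ assigned to $g$ are independent $\mathcal N(0,p_g^2I)$ vectors. Under $Q$, coordinate $l$ of group $g$ is

$$
b_l=m_g^{-1/2}\sum_{i\in g}\sqrt{\sigma_i}\,\xi_{il}u_i+p_g\zeta_l,\qquad
a_l=m_g^{-1/2}\sum_{i\in g}\sqrt{\sigma_i}\,\xi_{il}v_i+p_g\zeta_l'.
$$

Here $\xi_{il}=1$ for head groups. All other $\xi_{il}$ and all $\zeta_l,\zeta'_l$ are independent standard Gaussians. Thus $Q$ is Gaussian.

Conditioning on $\xi$ and using convexity of KL gives

$$
\operatorname{KL}(Q\|P)\le\sum_g\frac{s_g}{p_g^2}\le\frac{\sqrt T\Lambda^{3/2}}\varepsilon+\frac{s^2}{\varepsilon^2},
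$$

which is the required bound.

Given $\xi$, group $g$ contributes $m_g^{-1}\sum_l\xi_l^\top M\xi_l$ to the mean score, where $M_{ii'}=\sqrt{\sigma_i\sigma_{i'}}\,u_i^\top Jv_{i'}$. The expectations of these terms sum to $\langle J,W\rangle$.

The matrix $(u_i^\top Jv_{i'})$ is a contraction, and $2\sigma_i\sigma_{i'}\le\sigma_i^2+\sigma_{i'}^2$. Hence $\|M\|_F\le f_g$. By (5), the conditional mean has variance at most $2\sum_{g\text{ tail}}f_g^2/m_g\le2\varepsilon^2$. The expected conditional variance is at most

$$
2\sum_gp_g^2s_g+T\sum_gm_gp_g^4\le2\varepsilon^2+\varepsilon^2.
$$

This proves Theorem 4. ∎

## B The law of one link

Let $x,x'$ be independent uniform blocks, and let $w=o(x)zo(x')^\top$. For a function $g$ of their $2b$ rows, define

$$
\mathcal K_Zg(w)=\mathbb E[g(x,x')\mid w].
$$

Norms are taken under the uniform and Haar probability measures. If the rows have density $\varphi$, their link has Haar density $(1+\mathcal K_Z\varphi)/2$, with values in $[1/2,2^{2rb}]$.

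Flipping a column of $\widetilde x$ flips the same column of $o(x)$ and no other. Consequently, for a diagonal matrix $\beta$ with $\|\beta\|_{\rm op}\le1$,

$$
\mathbb E[o(x)^\top e_i\mid x_i]=b^{-1/2}(\beta x_i,0),\qquad
\mathbb E[x^\top o(x)]=\sqrt b\,(\beta,0).\tag{6}
$$

The entries of $R$ above the diagonal are standard Gaussians, and $R_{ii}\sim\chi_{b-i+1}$. Each of the first $r$ columns of $o(x)$ is therefore within expected distance $C\sqrt{r/b}$ of the corresponding column of $\widetilde x/\sqrt b$. It follows that

$$
\|\beta-\sqrt{2/\pi}\,I\|_{\rm op}\le C\sqrt{r/b}.\tag{7}
$$

**Lemma 8.** *Let $b\ge Cr^4$. For each of the $2b$ rows, let $g_i$ be a mean-zero function on $\{\pm1\}^r$, and put $\mu_i=\mathbb E_u[g_i(u)u]$. For a nonempty set $S$ of rows, let $g_S=\bigotimes_{i\in S}g_i$.*

*(a) $\mathcal K_Zg_S=0$ unless $S$ meets both blocks. In all cases, $\|\mathcal K_Zg_S\|_1\le\prod_{i\in S}\|g_i\|_1$.*

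*(b) If $|S|\le4$, then $\|\mathcal K_Zg_S\|_2\le C\prod_{i\in S}\|g_i\|_1$.*

*(c) With $i$ ranging over the first block and $i'$ over the second,*

$$
\sum_{|S|=2}\mathcal K_Zg_S=\sum_{i,i'}w_{ii'}\,\mu_i^\top\beta Z\beta\mu_{i'}+\mathcal R_Z,\qquad
\|\mathcal R_Z\|_2^2\le\frac{Cr^4}{b^2}\sum_{i,i'}\|g_i\|_1^2\|g_{i'}\|_1^2.
$$

*Proof.* Write $o=o(x)$ and $o'=o(x')$. The matrix $w$ is independent of each block separately, and conditional expectation contracts $L^1$. This proves (a).

Given $w$, the matrix $o$ is Haar. Row $i$ of $o$ is $o^\top e_i$, and row $i'$ of $o'$ is $z^\top o^\top we_{i'}$. The triangular factors $R,R'$ are independent of all these matrices.

**Part (b).** Let $l=|S|$. For a sign pattern $u$ on the rows in $S$, put $\lambda_u(w)=2^{rl}\Pr(u\mid w)$. Since $\mathcal K_Zg_S=\mathbb E_u[g_S(u)\lambda_u]$, it suffices to show that $\|\lambda_u\|_2\le C$.

Let $\theta=b^{-1/4}$. Outside events of probability $Ce^{-c\sqrt b}$, the relevant entries $w_{ii'}$ are at most $\theta$ in absolute value, and the leading $r\times r$ blocks of $R/\sqrt b$ and $R'/\sqrt b$ are within $\theta$ of the identity.

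The $l$ vectors $o^\top e_i$ and $o^\top we_{i'}$ are a uniform orthonormal frame multiplied by the square root of their Gram matrix. Let $Y$ be $\sqrt b$ times the first $2r$ rows of that frame. Its density on $\{Y^\top Y\prec bI\}$ is (Eaton, 1989)

$$
(\pi b)^{-rl}\prod_{j=0}^{l-1}\frac{\Gamma((b-j)/2)}{\Gamma((b-j)/2-r)}\,
\det\Big(I-\frac{Y^\top Y}b\Big)^{(b-2r-l-1)/2},
$$

where $\Gamma$ here denotes the gamma function. This is at most $(2\pi)^{-rl}\exp(-(1-C\theta)\|Y\|_F^2/2)$.

The pattern consists of the signs of $rl$ coordinates of a linear image of $Y$. The map composes the Gram square root, the rotation $z^\top$ on the second block, and the normalized triangular factors. Outside the exceptional events, its singular values lie in $[1-C\theta,1+C\theta]$. The image density is then at most $(1+C\theta)^{2rl}\le C$ times an isotropic Gaussian density, under which every pattern has probability $2^{-rl}$.

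Since $\lambda_u\le2^{4r}$ always, we obtain $\|\lambda_u\|_2^2\le C+C2^{8r}e^{-c\sqrt b}\le C$.

**Part (c).** Let $n_d$ be the dimension of the degree-$d$ spherical harmonics on $S^{b-1}$. Let $G_d$ be the Gegenbauer polynomial with $G_d(1)=1$. We use three standard facts (Atkinson and Han, 2012; Beckner, 1992).

- For a uniform pair of unit vectors with inner product $t$, $\mathbb E f(v)f'(v')=\sum_dG_d(t)\langle f_d,f'_d\rangle$, where subscripts denote harmonic components.
- The sequence $n_d$ is increasing, $n_d\ge(b-1)^d/d!$, and $|G_d(0)|\le1/(b-1)$ for $d\ge1$.
- A degree-$d$ harmonic satisfies $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for $p\ge2$.

Since $\widetilde x=oR$, the conditional expectation $\mathbb E[g_i(x_i)\mid o]$ is a mean-zero function $\widetilde g_i$ of row $i$ of $o$. The first fact gives

$$
\mathcal K_Z(g_i\otimes g_{i'})=\sum_{d\ge1}c^{(d)}_{ii'}G_d(w_{ii'}),\qquad
c^{(d)}_{ii'}=\langle\widetilde g_{i,d},\widetilde g_{i',d}\circ z^\top\rangle.
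$$

By (6), $\widetilde g_{i,1}(v)=\sqrt b\,\langle(\beta\mu_i,0),v\rangle$. Hence $c^{(1)}_{ii'}=\mu_i^\top\beta Z\beta\mu_{i'}$, which gives the linear term.

The function $G_d(w_{ii'})$ is a matrix coefficient of the degree-$d$ representation between the unit zonal vectors at $e_i$ and $e_{i'}$. The Gram matrix of these $b$ zonal vectors has norm at most two. Schur orthogonality therefore yields

$$
\|\mathcal R_Z\|_2^2\le4\sum_{i,i'}\sum_{d\ge2}\frac{(c^{(d)}_{ii'})^2}{n_d}.
$$

We have $\|g_i\|_\infty\le2^r\|g_i\|_1$, so $\|g_i\|_{1+1/r}\le2\|g_i\|_1$ and $\|g_i\|_2^2\le2^r\|g_i\|_1^2$. Hölder's inequality and the third fact, with $p=r+1$, give $\|\widetilde g_{i,d}\|_2\le2r^{d/2}\|g_i\|_1$. Use this for $d\le r+1$ and Parseval's identity for larger $d$. The inner sum is at most

$$
\|g_i\|_1^2\|g_{i'}\|_1^2\Big(\sum_{d=2}^{r+1}\frac{16r^{2d}d!}{(b-1)^d}+\frac{4^r(r+2)!}{(b-1)^{r+2}}\Big).
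$$

For $b\ge Cr^4$, the expression in parentheses is at most $Cr^4/b^2$. ∎

## C Proof of the reduction

Put $k=\alpha\sqrt T$ and fix $Z$. The notation $O^*$ hides a fixed polynomial in $b+1/\alpha$, uniformly over $Z$ and the law of $U$.

Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\Psi(f)=\int\min\{f^2,|f|\}$. Then $\Psi(f+f')\le4\Psi(f)+4\Psi(f')$. Link densities satisfy

$$
H^2(p,q)\le\Psi(p-q),\qquad\operatorname{KL}(p\|q)\le Crb\,H^2(p,q).\tag{8}
$$

The first inequality uses $p,q\ge1/2$. The second follows from $\operatorname{KL}(p\|q)\le(2+\log\|p/q\|_\infty)H^2(p,q)$ (Yang and Barron, 1998).

### C.1 Pinning

Order the rows by a uniform permutation $\pi$. Pair $t$ occupies positions $2b(t-1)+1,\dots,2bt$, all in the first half, and has link $w_t$.

For $j\le T/4$, *pin* the last $j$ positions by revealing their indices and values. The *history* at time $t$ consists of the pinned rows and the indices and links of the earlier pairs. The other rows are *free*, and there are at least $T/4$ of them.

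Given the history, the free indices are uniformly arranged, independently of $U$. Conditioning on all of $\pi$ therefore does not change the conditional law of $U$. We also obtain a *sampling bound*: the mean of a product of $l$ nonnegative arrays, evaluated at distinct positions of pair $t$, is at most $(8/T)^l$ times the product of their sums over the free rows.

Let $L_t$ be the KL divergence of the conditional law of the free rows from uniform. Let $1+g_i^t$ be the conditional density of free row $i$. Then

$$
\sum_{i\text{ free}}\|g_i^t\|_1^2\le2L_t,\qquad\mathbb EL_t\le k,\qquad\Pr(L_t>2k)\le e^{-k}.\tag{9}
$$

The first bound follows from Pinsker's inequality and superadditivity of KL against a product law. For the others, note that under uniform $U$ the free rows remain uniform given the history. The chain rule gives $\mathbb EL_t\le k$. If $\ell$ is the likelihood ratio of the history, the conditional density is at most $e^k/\ell$, and $\Pr(\ell<e^{-k})\le e^{-k}$.

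Call a history *good* if $L_1,L_t\le2k$. Other histories have probability $O^*(T^{-2})$. Divergences between link densities are at most $Crb$, so those histories contribute $O^*(T^{-2})$ per step below.

Let $\iota_t(j)$ be the expected KL divergence from uniform of a random free row, when $j$ positions are pinned. It is nondecreasing in $j$ and at most $4k/T$. By the chain rule and exchangeability, the expected KL divergence of the rows of pair $t$ from the product of their marginals is

$$
\sum_{l=0}^{2b-1}\big(\iota_t(j+l)-\iota_t(j)\big).
$$

This expression telescopes when summed over $j$. Its average over either $0\le j<T/8$ or $T/8\le j\le T/5$ is $O^*(T^{-3/2})$.

### C.2 Only two-row terms matter

Given the history and the indices of pair $t$, consider three link densities:

- $p_t$, the true conditional density;
- $\bar p_t$, obtained from independent rows with densities $1+g_i^t$;
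- $q_t$, obtained from independent rows with densities $1+g_i^1$.

Data processing gives

$$
\mathbb EH^2(p_t,\bar p_t)=O^*(T^{-3/2}),\tag{10}
$$

on average over either range of $j$.

Expand $\bar p_t=1+\frac12\sum_{|S|\ge2}\mathcal K_Zg_S^t$. On a good history, (9) gives $\sum_i\|g_i^t\|_1^2\le4k$ and $\sum_i\|g_i^t\|_1\le\sqrt{4kT}$. Lemma 8 and the sampling bound now give three estimates.

- The terms with $|S|=2$ have total expected squared $L^2$ norm $O^*(k^2/T^2)=O^*(T^{-1})$.
- The terms with $|S|\in\{3,4\}$ have total expected squared $L^2$ norm $O^*(T^{-3/2})$.
- The remaining terms have total expected $L^1$ norm at most $\sum_{l\ge5}(Cb\sqrt{k/T})^l=O^*(T^{-5/4})$.

In particular, on a good history,

$$
\mathbb E\,\Psi\Big(\sum_{|S|\ge3}\mathcal K_Zg_S^t\Big)=O^*(T^{-5/4}).\tag{11}
$$

The same estimates hold with $g^1$ in place of $g^t$.

### C.3 Earlier links barely change the free rows

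By (8), (10) and the three estimates, the average over $T/8\le j\le T/5$ of $\sum_t\mathbb E\operatorname{KL}(p_t\|1)$ is $O^*(1)$. Fix $j_0$ in this range for which the sum is at most its average.

The difference $\iota_t(j)-\iota_1(j)$ is the conditional mutual information between the next position to be pinned and the earlier links. Hence

$$
\sum_{j<j_0}\big(\iota_t(j)-\iota_1(j)\big)
=I(\text{last }j_0\text{ row values};\,w_1,\dots,w_{t-1}\mid\pi)=O^*(1).
$$

For the last bound, the mutual information is at most the expected KL divergence of the conditional law of the links from product Haar measure. That divergence is $\sum_{u<t}\mathbb E\operatorname{KL}(p_u\|1)$ with $j_0$ pins.

From now on, choose $j$ uniformly among the integers in $[0,T/8)$. The difference $\iota_t(j)-\iota_1(j)$ is nonnegative and equals $\mathbb E\operatorname{KL}(1+g_i^t\|1+g_i^1)$ for a random free row. Pinsker's inequality gives

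$$
\mathbb E\sum_{i\text{ free}}\|g_i^t-g_i^1\|_1^2=O^*(1).\tag{12}
$$

### C.4 The comparison laws

Given the pinned rows, define $\Pi_Z$ by arranging the remaining indices uniformly and drawing the links independently with densities $q_t$. The pinned rows and the functions $g_i^1$ do not depend on $Z$.

To compare the two-row terms of $\bar p_t$ and $q_t$, write

$$
g_i^t\otimes g_{i'}^t-g_i^1\otimes g_{i'}^1=(g_i^t-g_i^1)\otimes g_{i'}^t+g_i^1\otimes(g_{i'}^t-g_{i'}^1).
$$

Lemma 8(b), (12) and the sampling bound show that, on good histories, their difference has expected squared $L^2$ norm $O^*(k/T^2)$. Combining this with (8), (10) and (11) gives

$$
\sum_t\mathbb E\operatorname{KL}(p_t\|q_t)=O^*(T^{-1/4}).
$$

The chain rule and Pinsker's inequality bound the total variation in part 1 by $\eta/2$.

When $L_1>2k$, replace every $\Pi_Z$ by one fixed law and set $\Omega=0$. This changes the bound in part 1 by at most $e^{-k}\le\eta/2$. Otherwise define

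$$
\mu_i=\mathbb E_u[g_i^1(u)u],\qquad\Omega=T^{-1/2}\sum_{i\text{ unpinned}}\beta\mu_i\mu_i^\top\beta.
$$

Pinsker's inequality for each sign coordinate gives $\sum_i\|\mu_i\|^2\le2L_1$. Hence $\operatorname{tr}\Omega\le4\alpha$.

Finally, compare $q_t$ for two contractions, writing $Y=Z-Z'$. Entries of a Haar matrix are uncorrelated with variance $1/b$. The difference of the linear terms in Lemma 8(c) therefore has expected squared norm at most

$$
\frac{Cb}{T^2}\sum_{i,i'}(\mu_i^\top\beta Y\beta\mu_{i'})^2=\frac{Cb}T\|\Omega^{1/2}Y\Omega^{1/2}\|_F^2.
$$

The remainders $\mathcal R_Z$ and $\mathcal R_{Z'}$ have expected squared norms at most $Cr^4k^2/T^2$. Equation (11) controls all other terms. Squared Hellinger distance is subadditive over independent links, and $m\le T/(4b)$, so

$$
H^2(\Pi_Z,\Pi_{Z'})\le C\|\Omega^{1/2}Y\Omega^{1/2}\|_F^2+\frac{Cr^4\alpha^2}b+O^*(T^{-1/4}).
$$

The last two terms sum to at most $\eta^2$. Since $\operatorname{TV}\le H$, part 2 follows. ∎

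## D Proof of the spectral lower bound

### D.1 Proof of Lemma 6

Let $\Omega_j$ be the principal block of $\Omega$ on $I_j$. Let $E_j$ project onto its eigenvectors with eigenvalue greater than $4^j$, and let $F_j$ be the complementary projection within $I_j$. Set

$$
H_j=2^{-j}E_j,\qquad D_{\rm lo}=\sum_j2^{-j}F_j.
$$

Then $16^j\|H_j\|_F^2=4^j\operatorname{rank}E_j\le\operatorname{tr}\Omega_j$, which gives the first inequality.

The matrices $M_j=\Omega^{1/2}F_j\Omega^{1/2}$ are positive semidefinite, with $\|M_j\|_{\rm op}\le4^j$ and $\operatorname{tr}M_j\le\operatorname{tr}\Omega_j$. For $j\le l$,

$$
2^{-j-l}\operatorname{tr}(M_jM_l)\le2^{j-l}\operatorname{tr}\Omega_l.
$$

Summing over $j$ and $l$ gives $\|\sum_j2^{-j}M_j\|_F^2\le3\operatorname{tr}\Omega$. ∎

### D.2 Two distributions for the hidden matrix

Let $\eta=(1-2\tau)/24$ and let $y$ be a uniform sign. We use two constructions.

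**Construction I.** Take $Z=30yI/s$ and $\alpha=c\eta s$.

**Construction II.** Fix weights satisfying (4), and suppose that $V=\sum_i\sigma_i\rho_i\ge60$. Let $\Xi_j$ be independent standard Gaussian matrices on $I_j\times I_j$. Take

$$
\Xi=\bigoplus_j4^{-j}\Xi_j,\qquad Z=\frac{30y}VD+\frac\eta8\Xi,\qquad\alpha=c\eta^4V^2.
$$

Replace $Z$ by zero if it is not a contraction.

By (4), $|I_j|\le16^j$. Gaussian concentration gives $\mathbb E(\|\Xi_j\|_{\rm op}-2\sqrt{|I_j|})_+\le\sqrt{\pi/2}$, so $\mathbb E\|\Xi\|_{\rm op}\le4$. The signal has norm at most $1/2$, so the replacement occurs with probability at most $\eta$. Also, $\operatorname{Var}\operatorname{tr}(\Sigma\Xi)=\sum_i\sigma_i^2\rho_i^4\le1$. In both constructions, therefore,

$$
\Pr\big(y\operatorname{tr}(\Sigma Z)\ge29\big)\ge1-2\eta.\tag{13}
$$

Choose $b=\lceil C(r^4(1+\alpha^2)/\eta^2+rs^2)\rceil$. Since $c_\tau\le\alpha\le s^2$, the hypothesis on $T$ in Theorem 1 implies the one in Proposition 5.

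### D.3 The margin

Let $U$ be uniform. Given $Z$,

$$
\frac1T\langle J,U\Sigma U^\top\rangle=\frac1T\sum_{t=1}^m\operatorname{tr}(\Sigma x_t^\top w_tx_t'),
$$

where $x_t,x'_t$ are the blocks of pair $t$. The summands are independent and bounded by $sb$. By (6), each has mean $(b/2)\operatorname{tr}(\Sigma\beta Z\beta)$. Equation (7) and the choice of $b$ put the mean of the whole expression within $1/4$ of $\operatorname{tr}(\Sigma Z)/(4\pi)$. Its variance is at most $s^2b/T$.

Moreover, $\mathbb E\|U^\top U/T-I\|_F^2\le r^2/T$, and

$$
\|W_U-U\Sigma U^\top/T\|_*\le Cs\|U^\top U/T-I\|_{\rm op}.
$$

Since $29/(4\pi)>2$, Chebyshev's inequality and (13) give

$$
\Pr\big(y\langle J,W_U\rangle\ge1\big)\ge1-3\eta.\tag{14}
$$

Let $\mathcal D_U$ be the law of $(J,y)$ given $U$, with every margin violation replaced by $(\widehat U\widehat U^\top,+1)$. This example is admissible and has margin $s$. Thus every $(W_U,\mathcal D_U)$ is a task with spectrum $\sigma$.

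### D.4 A fixed classifier rarely succeeds

Suppose that $U$ has density at most $e^{\alpha\sqrt T}$. We claim that the laws of the unmodified feature $J$ under $y=+1$ and $y=-1$ are within total variation $6\eta$. By Proposition 5, we may pass to the laws $\Pi_Z$ at a total cost of $2\eta$.

In Construction I, the two values of $Z$ differ by $60I/s$. Part 2 of the proposition bounds the remaining distance by $\eta+C\alpha/s\le2\eta$.

In Construction II, condition on $\Omega$ and the laws $\Pi_Z$, and apply Lemma 6. Couple the noises under the two labels so that

$$
\frac\eta8\Xi_-=\frac\eta8\Xi_++\frac{60}VD_{\rm hi}.
$$

By the first inequality of the lemma, an optimal coupling of these Gaussians fails with probability at most $C\sqrt\alpha/(\eta V)$. When it succeeds and neither matrix is replaced, $Z_+-Z_-=60D_{\rm lo}/V$. The second inequality and Proposition 5 then give distance at most $\eta+C\sqrt\alpha/V$. Replacements cost at most $2\eta$. Taking the constant in $\alpha$ small proves the claim.

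For a classifier $h$, put $F_h(U)=\mathbb E[yh(J)\mid U]$, using the unmodified examples. Then

$$
\Pr_{U\text{ uniform}}\big(F_h(U)>6\eta\big)\le e^{-\alpha\sqrt T}.\tag{15}
$$

Otherwise, conditioning $U$ on this event would contradict the claim.

### D.5 From classifiers to posteriors

Fix any prior $P$. Suppose that every $U$ has a posterior $Q_U$ with $R_{\mathcal D_U}(Q_U)\le\tau$ and $\operatorname{KL}(Q_U\|P)\le K$. Draw $U$ uniformly and $h\sim Q_U$. By (14),

$$
\mathbb EF_h(U)\ge1-2\tau-6\eta=18\eta.
$$

The event $F_h(U)>6\eta$ therefore has probability at least $12\eta$. If instead $h\sim P$ independently of $U$, its probability is at most $e^{-\alpha\sqrt T}$, by (15). Data processing gives

$$
K\ge12\eta\alpha\sqrt T-\log2.
$$

Construction I proves $K_\tau\ge c_\tau s\sqrt T$. Construction II proves $K_\tau\ge c_\tau V^2\sqrt T$ when $V\ge60$. For $V<60$, the second bound follows from the first.

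### D.6 Choosing the weights

Rounding nonnegative weights down to powers of two preserves (4) and loses at most a factor of two in $V$. We may therefore choose real weights.

For the second term of $\kappa$, let $\Lambda_1=\sum_{\sigma_i\ge1}\sigma_i^{2/3}$. Set $\rho_i=\sigma_i^{-1/3}\Lambda_1^{-1/4}$ when $\sigma_i\ge1$, and zero otherwise. For those indices $\Lambda_1\ge i$, so $\rho_i\le i^{-1/4}$. Also,

$$
\sum_i\sigma_i^2\rho_i^4\le1,\qquad V^2=\Lambda_1^{3/2}.
$$

For the third term, let $\Lambda_2=\sum_{\sigma_i<1}i^{-1/4}\sigma_i$, which we may assume is positive, and let $i_0=(3\Lambda_2/8)^{4/3}$. Set $\rho_i=(3i)^{-1/4}$ when $\sigma_i<1$ and $i>i_0$, and zero otherwise. Then

$$
\sum_i\sigma_i^2\rho_i^4\le\frac{\Lambda_2}{3i_0^{3/4}}<1.
$$

The indices $i\le i_0$ contribute at most $\frac43i_0^{3/4}=\Lambda_2/2$ to $\Lambda_2$. Hence $V\ge\Lambda_2/3$.

Each of the three terms of (2), multiplied by $c_\tau\sqrt T$, is thus a lower bound on $K_\tau(\sigma,T)$. This completes the proof of Theorem 1. ∎
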